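\documentclass{article}
\usepackage[hmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm,natbib}
\def\hat{\widehat}
\def\bX{{\bm X}}
\def\bZ{{\bm Z}}
\def\bC{{\bm C}}
\def\bbeta{{\bm\beta}}
\def\bSigma{{\bm\Sigma}}
\def\D{{\mathcal D}}
\def\Var{{\rm Var}}

\title{\textbf{An Elementary Proof of Asymptotic Normality for the Covariate Adjusted Wilcoxon Statistic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the covariate adjusted Wilcoxon two sample statistic of Lou et al.\ (2026) has a normal limit that does not depend on the covariate-adaptive randomization scheme. One second moment inequality linearizes the statistic, and a finite product of characteristic functions gives the limit. The proof also shows that the original theorem needs a correction: as printed, it puts no rate on the imbalance within strata, and we give a counterexample. Under the original conditions we obtain the stated normal limit up to a remainder that is quadratic in the imbalance. The original conclusion follows when the imbalance is $o_p(n^{-1/4})$. The commonly used schemes meet this rate, and it cannot be weakened in general.
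\end{abstract}

\section{Introduction}

Suppose that $n$ units are sampled from a population and that unit $i$ receives treatment $A_i\in\{1,\dots,J\}$, $J\geq2$. Let $Y_{it}$ be its outcome under treatment $t$, with continuous distribution function $F_t$, and let $n_t$ be the size of treatment group $t$. Two treatments $j\neq k$ can be compared through the Wilcoxon two sample statistic
$$
U_{jk}=\frac1{n_jn_k}\sum_{i:A_i=j}\,\sum_{i':A_{i'}=k}I(Y_{ij}\leq Y_{i'k}),
$$
which estimates $\theta_{jk}=\int F_j\,dF_k$.

\citet{Lou} calibrate $U_{jk}$ with baseline covariates. Their main result, Theorem 1, states that the calibrated statistic has the same normal limit under every covariate-adaptive randomization scheme whose allocation proportions converge to their targets within strata. Their proof quotes a linear expansion of $U_{jk}$ from \citet{Jiang}, replaces the estimated calibration coefficients by their limits, and refers to \citet{Ye} for the rest. The argument of \citet{Ye} splits an adjusted mean into four terms, computes their conditional variances and covariances, and applies a conditional Lindeberg theorem. Another established route for sample means, due to \citet{BCS18,BCS19}, couples the data with independent sequences and uses partial sum processes. Recent work on adjusted pairwise comparisons assumes independent assignments \citep{Zhang} or complete randomization \citep{Chen}.

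Our aim is a complete proof that needs none of these tools. The only limit theory we use is the law of large numbers and central limit theorem for independent and identically distributed (iid) variables, together with basic properties of characteristic functions.

One qualification is unavoidable: \emph{the theorem is false exactly as printed}. (We refer throughout to the February 2026 arXiv version.) The expansion of $U_{jk}$ and the replacement of the coefficients each leave an error of the order of the squared imbalance, and convergence without a rate does not make this error $o_p(n^{-1/2})$. We therefore prove the theorem under its original conditions with this error displayed. The error is negligible for simple randomization, stratified permuted blocks and minimization, the schemes named by \citet{Lou}.

Several ingredients come from earlier work. Conditioning on strata and assignments, and separating variation within and between strata, follow \citet{BCS18} and \citet{Ye}. That invariance is due to residuals having mean zero in each stratum is shown by \citet{Ye} and \citet{Bannick}. The decomposition of the kernel is that of \citet{Hoeffding}. Applying an $L^2$ bound one variable at a time and conditioning inside a characteristic function are standard devices. What we add is the short route through these ideas, the quadratic remainder bound, and the counterexample.

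Section 2 gives the setting and the theorem. Section 3 shows by examples why the conditions take the form they do. The proofs are in the Appendix.

\section{The Calibrated Wilcoxon Statistic}

Let $O_i=(Y_{i1},\dots,Y_{iJ},\bX_i,\bZ_i)$, $i=1,\dots,n$, be iid copies of $O=(Y_1,\dots,Y_J,\bX,\bZ)$. The covariate $\bZ$ is used to assign treatments. The covariate $\bX$ is used for calibration, and $\bSigma=\Var(\bX)$ is finite and non-singular.

\subsection{Covariate-adaptive randomization}

The covariate $\bZ$ has finitely many joint levels $z$, called strata, with $p_z=P(\bZ=z)>0$. Stratum $z$ contains $n(z)$ units, of which $n_{zt}$ receive treatment $t$. The target proportions $\pi_1,\dots,\pi_J$ are positive and sum to one. \citet{Lou} impose the following condition.
\begin{description}
\item (D) Given $(\bZ_1,\dots,\bZ_n)$, the vector $(A_1,\dots,A_n)$ is independent of $(O_1,\dots,O_n)$, and each $A_i$ equals $t$ with probability $\pi_t$. Also, $n_{zt}/n(z)\to\pi_t$ in probability for all $z$ and $t$.
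\end{description}
We measure imbalance by
$$
\Delta_n=\max_z\,\max_{t=j,k}\Big|\frac{n_{zt}}{n_t}-p_z\Big| .
$$
Under (D), $n_{zt}/n\to p_z\pi_t$, $n_t/n\to\pi_t$ and $\Delta_n\to0$ in probability.

\subsection{Covariate calibration}

Let $\bar\bX$ and $\hat\bSigma$ be the sample mean and sample covariance matrix of $\bX_1,\dots,\bX_n$, and let $\bar\bX_t$ be the sample mean in group $t$. Put
$$
\bbeta_k=\bSigma^{-1}{\rm Cov}\{\bX,F_j(Y_k)\},\qquad
\hat\bbeta_k=\hat\bSigma^{-1}\frac1{n_jn_k}\sum_{i:A_i=j}\,\sum_{i':A_{i'}=k}I(Y_{ij}\leq Y_{i'k})(\bX_{i'}-\bar\bX_k),
$$
and define $\bbeta_j$ and $\hat\bbeta_j$ by interchanging $j$ and $k$. The calibrated statistic is
\begin{equation}\label{CA}
U_{jk}^{\rm C}=U_{jk}+(\bar\bX_j-\bar\bX)^\top\hat\bbeta_j-(\bar\bX_k-\bar\bX)^\top\hat\bbeta_k .
\end{equation}
We ignore the event that a group is empty or $\hat\bSigma$ is singular, whose probability tends to zero.

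\citet{Lou} require $\bZ$ to be included in $\bX$. As in Theorem 2 of \citet{Ye}, on which their proof relies, this means that $\bX$ contains dummy variables for the joint levels of $\bZ$. We use it in the following form.
\begin{description}
\item (X) For every $z$, the indicator $I(\bZ=z)$ is an affine function of $\bX$.
\end{description}

\subsection{Asymptotic theory}

For a possibly random $a_n$, we write $O_p(a_n)$ for $a_n$ times a sequence that is bounded in probability.
\vspace{3mm}

\noindent{\bf Theorem 1}. Under (D) and (X),
$$
\sqrt n\,(U_{jk}^{\rm C}-\theta_{jk})=T_n+O_p(\sqrt n\,\Delta_n^2)+o_p(1),
$$
where $T_n$ converges in distribution to $N(0,\tau_{jk}+\tau_{kj}-\varphi_{jk})$, with
\begin{align*}
\tau_{jk}&=\frac{\Var\{F_k(Y_j)\}}{\pi_j},\qquad \tau_{kj}=\frac{\Var\{F_j(Y_k)\}}{\pi_k},\\
\varphi_{jk}&=\frac{(\pi_j\bbeta_k+\pi_k\bbeta_j)^\top\bSigma(\pi_j\bbeta_k+\pi_k\bbeta_j)}{\pi_j\pi_k(\pi_j+\pi_k)}
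+\frac{(1-\pi_j-\pi_k)(\bbeta_j-\bbeta_k)^\top\bSigma(\bbeta_j-\bbeta_k)}{\pi_j+\pi_k}.
\end{align*}
In particular, $\sqrt n\,(U_{jk}^{\rm C}-\theta_{jk})$ has this normal limit whenever
\begin{equation}\label{rate}
\Delta_n=o_p(n^{-1/4}).
\end{equation}

Appendix A contains the proof. We add three comments.
\begin{enumerate}
\item[(i)] Since $n(z)/n=p_z+O_p(n^{-1/2})$, condition (\ref{rate}) holds if $n_{zt}/n(z)-\pi_t=o_p(n^{-1/4})$ for all $z$ and $t$. This difference is $O_p(n^{-1/2})$ under simple randomization, and $O_p(n^{-1})$ under stratified permuted blocks of bounded size. It is also $O_p(n^{-1/2})$ under Pocock-Simon's minimization; see \citet{Hu} and Section 2 of \citet{Bannick}, where this faster rate is a standing assumption. If $\bZ$ is constant, then $\Delta_n=0$.
\item[(ii)] The linearization rests on one bound for a group mean, inequality (\ref{key}). Applying it to each of the two groups in turn bounds the remainder of a two sample U-statistic, with no counting of overlapping pairs. This handles $U_{jk}$, $\hat\bbeta_j$ and $\hat\bbeta_k$ together, and $\bX$ needs only two moments.
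\item[(iii)] Given strata and assignments, the summands of $T_n$ have only finitely many different distributions. The scheme enters the characteristic function of $T_n$ only through the exponents $n_{zt}$ in (\ref{cf}), which explains the invariance of the limit. There is no Lindeberg condition to check and no joint limit of several terms to establish.
\end{enumerate}

\section{Examples}

In this section $J=2$, $\pi_1=\pi_2=1/2$, $(j,k)=(1,2)$, $X=Z$ is a scalar, and $\xi$ is uniform on $(0,1)$ and independent of $Z$.

\subsection{The rate of imbalance}

Consider the population
\begin{equation}\label{pop}
P(Z=0)=P(Z=1)=\tfrac12,\qquad Y_1=3-2Z+\xi,\qquad Y_2=2Z+\xi .
\end{equation}
The outcomes are continuous and (X) holds. Since $F_2(Y_1)=1-Z/2$ and $F_1(Y_2)=Z/2$, we have $\theta_{12}=1/4$, $\tau_{12}=\tau_{21}=1/8$, $\beta_2=-\beta_1=1/2$ and $\varphi_{12}=0$. Theorem 1 of \citet{Lou} thus asserts the limit $N(0,1/4)$ for every scheme satisfying (D). The following result is proved in Appendix B.
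\vspace{3mm}

\noindent{\bf Theorem 2}. Let the population be given by (\ref{pop}).
\begin{enumerate}
\item[(i)] For any scheme satisfying (D), $\sqrt n\,(U_{12}^{\rm C}-\theta_{12})$ converges in distribution to $N(0,1/4)$ if and only if (\ref{rate}) holds.
\item[(ii)] There is a scheme satisfying (D) under which the limit is $N(1/4,1/4)$.
\end{enumerate}
Hence, in a theorem meant to cover all populations, (\ref{rate}) can be neither dropped nor relaxed to $\Delta_n=O_p(n^{-1/4})$.

\subsection{The coding of strata}

It is not enough to include a numerical code for $Z$ in place of (X). Let $Z$ be uniform on $\{-1,0,1\}$, $Y_1=1+\xi$ and $Y_2=2Z^2+\xi$. Then $F_2(Y_1)=1/3$, $F_1(Y_2)=Z^2$ and $\beta_1=\beta_2=0$, so the variance formula gives $4/9$. Here $U_{12}$ is the mean of $Z_i^2$ in group 2. Under stratified permuted blocks $n_{zt}=n(z)/2+O(1)$, so that $U_{12}^{\rm C}=n^{-1}\sum_iZ_i^2+O_p(n^{-1})$. The true limiting variance is therefore $2/9$.

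\appendix

\section{Proof of Theorem 1}

Write $\delta=\Delta_n+n^{-1/2}$, so that $\delta=o_p(1)$ and $\delta^2=\Delta_n^2+o_p(n^{-1/2})$. Let $P_tf$ be the mean of $f(O_i)$ over group $t$, and let $\D=(\bZ_i,A_i)_{i\leq n}$. By (D), given $\D$ the $O_i$ are independent, and $O_i$ has the law of $O$ given $\bZ=\bZ_i$.

A non-singular affine transformation of $\bX$ changes neither $U_{jk}^{\rm C}$ nor $\varphi_{jk}$. By (X), the centered functions of $\bZ$ form a subspace of the span of the centered components of $\bX$. Extend an orthonormal basis of this subspace to one of the whole span, and take the result as $\bX$. Then $E\bX=0$, $\bSigma$ is the identity matrix $\bm I$, and
\begin{equation}\label{basis}
\mbox{each component $X^{(l)}$ is either a function of $\bZ$ or satisfies } E(X^{(l)}\mid\bZ)=0 .
\end{equation}

\paragraph{Step 1: One inequality, used twice.}
Let $f(O)$ have mean zero and finite variance, and let $p=\min_zp_z$. Since $\sum_zp_zE(f\mid\bZ=z)=0$, for $t=j,k$ we have
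\begin{equation}\label{key}
E\{(P_tf)^2\mid\D\}=\Big\{\sum_z\Big(\frac{n_{zt}}{n_t}-p_z\Big)E(f\mid\bZ=z)\Big\}^2+\sum_z\frac{n_{zt}}{n_t^2}\Var(f\mid\bZ=z)\leq\epsilon\,Ef^2,
\end{equation}
where $\epsilon=\Delta_n^2/p^2+1/\{p\min(n_j,n_k)\}=O_p(\delta^2)$. The inequality uses $\sum_zE(|f|^a\mid\bZ=z)\leq E|f|^a/p$ for $a=1,2$. The squared term vanishes if $E(f\mid\bZ)=0$. By Markov's inequality given $\D$,
\begin{equation}\label{one}
P_tf=O_p(\delta),\qquad\mbox{and}\qquad P_tf=O_p(n^{-1/2})\ \mbox{ if }E(f\mid\bZ)=0 .
\end{equation}

Next let $O'$ be an independent copy of $O$, and let $h(O,O')$ have mean $\mu$ and finite variance. Denote by $U(h)$ the mean of $h(O_i,O_{i'})$ over pairs with $A_i=j$ and $A_{i'}=k$. Put
$$
u(o)=Eh(o,O')-\mu,\qquad v(o')=Eh(O,o')-\mu,\qquad r(o,o')=h(o,o')-\mu-u(o)-v(o'),
$$
so that $r$ has mean zero in each argument when the other is fixed. We have $U(r)=P_j\rho$, where $\rho(o)=P_k\,r(o,\cdot)$. Given $\D$, conditioning further on the data in group $k$ makes $\rho$ a fixed function with mean zero and does not change the law of group $j$. Apply (\ref{key}) first to $\rho$ and then to $r(o,\cdot)$. With $Q$ the law of $O$, this gives
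$$
E\{U(r)^2\mid\D\}\leq\epsilon\int E\{\rho(o)^2\mid\D\}\,dQ(o)\leq\epsilon^2\,E\,r(O,O')^2 .
$$
Hence $U(r)=O_p(\delta^2)$ and, by (\ref{one}),
\begin{equation}\label{two}
U(h)=\mu+P_ju+P_kv+O_p(\delta^2)=\mu+O_p(\delta).
\end{equation}

\paragraph{Step 2: Linearization.}
From now on $h=I(Y_j\leq Y_k')$. Applying (\ref{two}) to the components of $h\bX'$, whose mean is $E\{F_j(Y_k)\bX\}=\bbeta_k$, we get
$$
\hat\bSigma\hat\bbeta_k=U(h\bX')-U_{jk}\bar\bX_k=\bbeta_k+O_p(\delta).
$$
By symmetry, $\hat\bSigma\hat\bbeta_j=\bbeta_j+O_p(\delta)$. As $\hat\bSigma\to\bm I$ in probability, for $t=j,k$,
$$
\hat\bbeta_t-\bbeta_t=(\bm I-\hat\bSigma)\hat\bbeta_t+O_p(\delta)=o_p(1).
$$
Consider the $l$th term of the inner product $(\bar\bX_t-\bar\bX)^\top(\hat\bbeta_t-\bbeta_t)$ in the two cases of (\ref{basis}).
\begin{itemize}
\item If $X^{(l)}$ is a function of $\bZ$, it is bounded. Then $X^{(l)}\bX$ has finite variance, so row $l$ of $\bm I-\hat\bSigma$ is $O_p(n^{-1/2})$. By (\ref{one}), the term is $O_p(\delta)O_p(\delta)$.
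\item If $E(X^{(l)}\mid\bZ)=0$, the term is $O_p(n^{-1/2})o_p(1)$, again by (\ref{one}).
\end{itemize}
So replacing $\hat\bbeta_t$ by $\bbeta_t$ in (\ref{CA}) costs $O_p(\delta^2)+o_p(n^{-1/2})$.

For the kernel $h$, continuity of $F_k$ gives $u=1-F_k(Y_j)-\theta_{jk}$ and $v=F_j(Y_k)-\theta_{jk}$. The least squares residuals of $u$ and $v$ on $\bX$ are
$$
e_j=u+\bbeta_j^\top\bX,\qquad e_k=v-\bbeta_k^\top\bX .
$$
Substituting (\ref{two}) into (\ref{CA}), we obtain
$$
U_{jk}^{\rm C}-\theta_{jk}=P_je_j+P_ke_k+(\bbeta_k-\bbeta_j)^\top\bar\bX+O_p(\Delta_n^2)+o_p(n^{-1/2}).
$$
The residuals are orthogonal to $1$ and $\bX$, so (X) gives $E(e_t\mid\bZ)=0$. By (\ref{one}), $P_te_t=O_p(n^{-1/2})$, and multiplying it by $n_t/(n\pi_t)$ changes it by $o_p(n^{-1/2})$. The expansion in Theorem 1 therefore holds with
$$
T_n=\frac1{\sqrt n}\sum_{i=1}^ng_{A_i}(O_i),\qquad g_t=\frac{e_t}{\pi_t}+(\bbeta_k-\bbeta_j)^\top\bX ,
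$$
where $e_t=0$ for $t\neq j,k$.

\paragraph{Step 3: The limit of $T_n$.}
The conditional mean $m(\bZ)=E(g_t\mid\bZ)$ does not depend on $t$ and has mean zero. Let $M_n=n^{-1/2}\sum_im(\bZ_i)$, and let $\psi_{zt}$ and $w_{zt}$ be the characteristic function and variance of $g_t-m(z)$ given $\bZ=z$. For real $s$, conditional independence gives
\begin{equation}\label{cf}
E\exp({\rm i}sT_n)=E\Big\{\exp({\rm i}sM_n)\prod_{z,t}\psi_{zt}(s/\sqrt n)^{n_{zt}}\Big\}.
\end{equation}
Now $n\log\psi_{zt}(s/\sqrt n)\to-s^2w_{zt}/2$, and $n_{zt}/n\to p_z\pi_t$ in probability. So the finite product converges in probability to $\exp(-s^2w/2)$, where $w=\sum_{z,t}p_z\pi_tw_{zt}$. Its modulus is at most one, so it also converges in $L^1$. By the iid central limit theorem for $M_n$, (\ref{cf}) tends to $\exp\{-s^2(w+Em^2)/2\}$. Thus $T_n$ has a centered normal limit with variance
\begin{align*}
w+Em^2=\sum_t\pi_tEg_t^2&=\frac{Ee_j^2}{\pi_j}+\frac{Ee_k^2}{\pi_k}+\|\bbeta_j-\bbeta_k\|^2\\
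&=\tau_{jk}+\tau_{kj}-\Big\{\frac{\|\bbeta_j\|^2}{\pi_j}+\frac{\|\bbeta_k\|^2}{\pi_k}-\|\bbeta_j-\bbeta_k\|^2\Big\},
\end{align*}
where the last two equalities use $E(e_t\bX)=0$. The expression in braces is $\varphi_{jk}$, as is seen on dividing the identity
$$
(\pi_j+\pi_k)(\pi_k\|\bbeta_j\|^2+\pi_j\|\bbeta_k\|^2)=\|\pi_j\bbeta_k+\pi_k\bbeta_j\|^2+\pi_j\pi_k\|\bbeta_j-\bbeta_k\|^2
$$
by $\pi_j\pi_k(\pi_j+\pi_k)$. \hfill$\Box$

\section{Proof of Theorem 2}

Under (\ref{pop}), $I(Y_{i1}\leq Y_{i'2})=Z_iZ_{i'}$ and there are no ties between the groups. Therefore
$$
U_{12}=\bar X_1\bar X_2,\qquad \hat\beta_1=-\bar X_2\,\frac{\bar X_1(1-\bar X_1)}{\hat\Sigma},\qquad \hat\beta_2=\bar X_1\,\frac{\bar X_2(1-\bar X_2)}{\hat\Sigma}.
$$
Here $\Delta_n=\max_t|\bar X_t-1/2|$, and we again write $\delta=\Delta_n+n^{-1/2}$. Since $x(1-x)=1/4-(x-1/2)^2$, we have $\hat\Sigma=1/4+O_p(n^{-1})$, and both fractions are $1+O_p(\delta^2)$. With $d_t=\bar X_t-\bar X$, it follows that
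$$
U_{12}^{\rm C}=\bar X_1\bar X_2-d_1\bar X_2-d_2\bar X_1+O_p(\delta^3)=\bar X^2-d_1d_2+O_p(\delta^3).
$$
From $n_1d_1+n_2d_2=0$ we get $d_2=-d_1\{1+o_p(1)\}$ and $\Delta_n=|d_1|\{1+o_p(1)\}+O_p(n^{-1/2})$. Hence
\begin{equation}\label{GH}
\sqrt n\,(U_{12}^{\rm C}-\tfrac14)=G_n+H_n+o_p(1),\qquad G_n=\sqrt n\,(\bar X^2-\tfrac14),\qquad H_n=\sqrt n\,d_1^2\,|1+o_p(1)| .
\end{equation}
Moreover, $G_n$ converges in distribution to $N(0,1/4)$, and (\ref{rate}) is equivalent to $H_n=o_p(1)$.

(i) Sufficiency follows from (\ref{GH}). Conversely, if $G_n+H_n$ has the same limit as $G_n$, then
$$
E\{\arctan(G_n+H_n)-\arctan G_n\}\to0 .
$$
The integrand is nonnegative. For any $K,\eta>0$, it exceeds a positive constant on the event $\{|G_n|\leq K,\ H_n>\eta\}$, so this event has probability tending to zero. As $G_n=O_p(1)$, we conclude that $H_n=o_p(1)$.

(ii) Fix a set $S$ of positive integers that has $\lfloor n^{3/4}\rfloor$ elements in $\{1,\dots,n\}$ for every $n$. Toss one fair coin $B\in\{0,1\}$, independently of the data. For $i\in S$, set $A_i=1$ if $Z_i=B$ and $A_i=2$ otherwise. Assign the other units by further independent fair coins. The assignments depend only on the strata and the coins, and $P(A_i=1\mid Z_1,\dots,Z_n)=1/2$ for all $i$. Given $B$, the pairs $(Z_i,A_i)$ are independent, so Chebyshev's inequality yields
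$$
n_1=\frac n2+O_p(\sqrt n),\qquad \sum_{i:A_i=1}Z_i=\frac n4+(2B-1)\frac{n^{3/4}}4+O_p(\sqrt n).
$$
Together with $\bar X=1/2+O_p(n^{-1/2})$, this shows that all four ratios $n_{zt}/n$ tend to $1/4$ in probability, so (D) holds. It also gives $d_1=(2B-1)n^{-1/4}/2+O_p(n^{-1/2})$. Thus $H_n\to1/4$ in probability, and by (\ref{GH}) the limit is $N(1/4,1/4)$. \hfill$\Box$

\end{document}
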